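\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{center}
{\bf\Large Degree Thresholds for Estimation of Subgraph Densities\\[3pt] in Sparse Noisy Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Subgraph densities of a dense network can be estimated from noisy observations by the method of moments. Most networks of interest are sparse, however, and their true edges may be far outnumbered by false ones. We study when estimation remains possible. The true network is arbitrary, with $p$ vertices and maximum degree at most $d$, where $d\to\infty$ and $d=o(p)$. Edge errors are independent with fixed rates, and the count of a connected motif $H$ on $v\ge3$ vertices is normalized by $pd^{v-1}$. We construct an estimator that is uniformly consistent whenever $d\gg\max(\log p,\,p^{\theta_H})$, where the explicit exponent $\theta_H$ depends only on the bridges of $H$. It uses one network if the error rates are known, and three replicates otherwise. The condition is necessary for every motif when $d=O(p^{2/5})$. Without that restriction, it is necessary for all trees, all bridgeless motifs, and all motifs on at most ten vertices. An eleven-vertex example shows that neither $2/5$ nor ten can be increased. In particular, the densities of triangles, cycles and cliques are estimable exactly when $d\gg\log p$, whereas the method of moments needs $d\gg p^{(v-2)/(2v-2)}$.
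\end{abstract}

\section{Introduction}

Counts of triangles, stars and other small subgraphs are among the first things computed from an empirical network. The networks in question are usually measured with error, and they are usually sparse. These two features interact badly. If a vertex has $d$ true neighbors among $p$ vertices, and each non-edge is falsely reported with probability $\alpha$, then the vertex acquires about $\alpha p$ false neighbors. Once $\alpha p\gg d$, nearly every observed edge is false. It is then unclear whether the data say anything about the true subgraph counts.

Our starting point is Chang, Kolaczyk and Yao (2022). In the error model of Balachandran, Kolaczyk and Viles (2017), they derived method-of-moments estimators for all subgraph densities, and showed that three replicates suffice when the error rates are unknown. Their theory concerns dense networks. With unknown rates it requires an edge density bounded away from zero, and with known rates its error bound can far exceed the density of a motif in a sparse graph. The recent extension to dynamic networks by MacDonald and Kolaczyk (2026) also keeps the edge density bounded away from zero. Li, Sussman and Kolaczyk (2020) apply the moment estimators for edges and two-stars to contact networks.

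Two neighboring literatures contain optimality results. Klusowski and Wu (2018) obtain minimax rates for motif counts in graphs of bounded degree under vertex sampling, where no false edges occur. In local differential privacy, symmetric edge noise is known as randomized response. Eden et al.\ (2023) show that the moment estimator of the triangle count is rate-optimal among one-round protocols, in the worst case over all graphs. Chen and Peng (2026) obtain nearly optimal degree-dependent errors for every motif, using interactive protocols in which vertices repeatedly consult their true neighbor lists. Such protocols are unavailable when the noise is measurement error. To our knowledge, it has not been determined which subgraph densities of a sparse network can be estimated from noisy copies.

We show that the answer is governed by the \emph{bridges} of the motif, that is, its edges lying on no cycle. Suppose that the error rates are fixed. A connected motif on $v\ge3$ vertices with at most one bridge has an estimable density if and only if $d/\log p\to\infty$. Thus the triangle density of any network with maximum degree $(\log p)^2$ can be estimated consistently, although the noise gives every vertex of order $p$ false neighbors. The moment estimator needs $d\gg p^{1/4}$ for the same task. With two or more bridges, polynomial degree is unavoidable. We give a sufficient condition for every motif, and prove that it is necessary when $d=O(p^{2/5})$, when the motif has at most seven bridges, or when its bridges form a connected graph. The last two cases include all trees and all motifs on at most ten vertices. The moment estimator misses the threshold by a power of $p$ for every motif that contains a cycle.

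Our estimator treats the two kinds of edges differently. For an edge on a cycle, it fits a matrix of bounded degree to the data in a cut norm restricted to small vertex sets. For a bridge, it uses the unbiased correction of Chang et al.\ (2022). The analysis rests on a counting lemma for the restricted norm that holds for all graphs of maximum degree $d$, with no generative model or pseudorandomness assumption.

Several ingredients have precedents. The cut norm is due to Frieze and Kannan (1999), and the dense counting lemma appears in Lov\'asz and Szegedy (2006). Borgs et al.\ (2021) use least cut norm fitting for graphons, and Arias-Castro and Verzelen (2014) scan small vertex sets to detect a planted community. Chen and Peng (2026) also replace the edges of a motif one at a time by fractional matrices of bounded degree. Our random coloring follows Alon, Yuster and Zwick (1995). The polynomial lower bound combines a parity construction in the spirit of Cai, F\"urer and Immerman (1992) with the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adser\`a (2020).

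Section 2 sets up the problem and Section 3 states the threshold. Section 4 presents the estimator and Section 5 the lower bounds, both for error rates that may vary with $p$. Section 6 discusses what remains open. Proofs are in the Supplementary Material.

\section{Notation, assumptions, and problem statement}

\subsection{Sparse noisy networks}

Let $\cG(p,d)$ be the set of adjacency matrices of simple undirected graphs on $\{1,\ldots,p\}$ with maximum degree at most $d$. The true network $A\in\cG(p,d)$ is fixed and unknown, and the integer $d$ is known. A noisy version of $A$ is an adjacency matrix $Y$ satisfying
\[
\PP(Y_{i,j}=1\mid A_{i,j}=0)=\alpha,\qquad \PP(Y_{i,j}=0\mid A_{i,j}=1)=\beta .
\]
Replicates $Y^{(1)},\ldots,Y^{(r)}$ are independent noisy versions of the same $A$. Write $\kappa=1-\alpha-\beta$. The following assumption is in force throughout.

\begin{assumption}
The variables $Y_{i,j}$, $i<j$, are independent. We have $\alpha>0$, $\beta\ge0$ and $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$. As $p\to\infty$, we have $d\to\infty$ and $d=o(p)$.
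\end{assumption}

We call the error rates \emph{fixed} if they do not depend on $p$. We write $a\gg b$ for $a/b\to\infty$. All $O_p$ bounds are uniform over $A\in\cG(p,d)$.

\subsection{Subgraph density}

A \emph{motif} is a fixed connected graph $H$ on $\{1,\ldots,v\}$, with $v\ge3$ and with edge set $E_H$ of size $k$. It may be accompanied by a set $E_H^\circ$ of \emph{forbidden pairs}, disjoint from $E_H$. Define
\[
N_H(A)=\sum_{x}\ \prod_{uu'\in E_H}A_{x_u,x_{u'}}\prod_{uu'\in E_H^\circ}(1-A_{x_u,x_{u'}}),
\qquad t_H(A)=\frac{N_H(A)}{pd^{v-1}},
\]
where $x=(x_1,\ldots,x_v)$ ranges over tuples of distinct vertices. Ordinary counts have no forbidden pairs, and induced counts forbid every non-edge of $H$.

On $\cG(p,d)$ we have $0\le t_H\le1$, and the maximum of $t_H$ is bounded away from zero. This is the normalization used for limits of graphs of intermediate density (Frenkel, 2018). Dividing by $p^v$ instead would make every density tend to zero.

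We say that $t_H$ is \emph{estimable} if some estimator $\hat t$, possibly randomized, satisfies
\[
\sup_{A\in\cG(p,d)}\PP\{|\hat t-t_H(A)|>\varepsilon\}\to0\quad\text{for every }\varepsilon>0 .
\]
The problem is to find the sequences $d$ for which this is possible.

\section{Degree thresholds for subgraph densities}

\subsection{Difficulty with the method of moments}

For known rates and no forbidden pairs, the estimator of Chang et al.\ (2022), written as a count, is
\[
\widetilde N_H=\sum_x\prod_{uu'\in E_H}\frac{Y_{x_u,x_{u'}}-\alpha}{\kappa}.
\]
It is unbiased, but it collects noise from all $v$-tuples of vertices.

\begin{proposition}\label{pr:mom}
Let $\alpha,\beta>0$ be fixed, and let $H$ have no forbidden pairs. There is $\varepsilon>0$ such that $\PP\{|\widetilde N_H-N_H(A)|\ge\varepsilon p^{v/2}\}\ge\varepsilon$ for every $A$ and all large $p$. Hence $\widetilde N_H/(pd^{v-1})$ is consistent only if $d\gg p^{(v-2)/(2v-2)}$.
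\end{proposition}

\subsection{The threshold}

A nonempty set $S$ of bridges of $H$ forms a forest. Let $c(S)$ be its number of components, so that $S$ covers $|S|+c(S)$ vertices. Define
\begin{equation}\label{eq:theta}
\theta_H=\max_S\frac{|S|-1}{2|S|+c(S)-1},
\end{equation}
with $\theta_H=0$ if $H$ has no bridge.

\begin{theorem}\label{tm:main}
Let the error rates be fixed, and consider the condition
\begin{equation}\label{eq:cond}
d\gg\max(\log p,\ p^{\theta_H}).
\end{equation}
{\rm(i)} If {\rm(\ref{eq:cond})} holds, then $t_H$ is estimable from one noisy network when the rates are known, and from three replicates when they are unknown.

\noindent{\rm(ii)} Suppose that at least one of the following holds:
\begin{itemize}
\item[\rm(a)] $d=O(p^{2/5})$;
\item[\rm(b)] $H$ has at most seven bridges;
\item[\rm(c)] the bridges of $H$ form a connected graph.
\end{itemize}
If {\rm(\ref{eq:cond})} fails, then $t_H$ is not estimable from any fixed number of replicates, even with known rates.
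\end{theorem}

Trees satisfy (c). A motif with a cycle has at most $v-3$ bridges, so it satisfies (b) when $v\le10$. Any motif with two or more bridges has $\theta_H\ge1/5$, and case (a), applied along subsequences, shows that it requires $d\gg p^{1/5}$. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\caption{Degree thresholds at fixed error rates. The middle column is the necessary condition of Proposition~\ref{pr:mom}. The last column is necessary and sufficient for estimability.}\label{tab}
\medskip
\begin{tabular}{lcc}
Motif & Method of moments & Threshold\\ \hline
Triangle & $p^{1/4}$ & $\log p$\\
Cycle or clique on $v$ vertices & $p^{(v-2)/(2v-2)}$ & $\log p$\\
Triangle with one pendant edge & $p^{1/3}$ & $\log p$\\
Triangle with a pendant edge at each of two vertices & $p^{3/8}$ & $p^{1/5}$\\
Triangle with two pendant edges at one vertex & $p^{3/8}$ & $p^{1/4}$\\
Tree on $v$ vertices & $p^{(v-2)/(2v-2)}$ & $p^{(v-2)/(2v-2)}$
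\end{tabular}
\end{table}

\begin{remark}\label{rm:cc}
The clustering coefficient is the ratio of the triangle density to the ordinary two-star density. Let the rates be fixed and $d\ge\log p$, and restrict attention to graphs with two-star density at least $1/4$. Then the clustering coefficient is estimable if and only if $d\gg p^{1/4}$. The obstacle is its denominator, since the numerator needs only $d\gg\log p$.
\end{remark}

The next result shows that neither the exponent $2/5$ in (a) nor the number seven in (b) can be increased. Let $H^*$ be a triangle with a path of four edges attached at each of two vertices, and no forbidden pairs. It has eleven vertices, eight bridges, and $\theta_{H^*}=7/17>2/5$.

\begin{proposition}\label{pr:eleven}
With fixed known rates and four replicates, $t_{H^*}$ is estimable if $d\ge p^{2/5}\log p$, and is not estimable if $d=O(p^{2/5})$.
\end{proposition}

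\section{Estimation of subgraph densities}

We now allow the rates to vary with $p$. For a nonempty set $S$ of bridges, put
\begin{equation}\label{eq:rho}
L=\frac{\log p}{1+\log(1/\alpha)},\qquad \lambda=\frac{d^2}{\alpha p},\qquad \rho(S)=p\,\lambda^{|S|}d^{\,c(S)-1}.
\end{equation}
Let $\rho_H=\min_S\rho(S)$, with $\rho_H=\infty$ if there are no bridges. For fixed rates, (\ref{eq:cond}) says precisely that $d\gg L$ and $\rho_H\to\infty$.

\subsection{Estimation with known error rates}

Let $\cP$ be the class of matrices, of any size, with entries in $[0,1]$ and all row and column sums at most $d$. For an integer $1\le m\le d$, define the restricted cut norm
\[
\|\Delta\|_{(m)}=\frac1{m^2}\max_{|I|\le m,\ |J|\le m}\bigg|\sum_{i\in I,\,j\in J}\Delta_{i,j}\bigg|.
\]
Given sets $V_1,\ldots,V_v$ and a $V_u\times V_{u'}$ matrix $B_e$ for each $e=uu'\in E_H$, put
\[
\Phi_H(B)=\frac1{pd^{v-1}}\sum_{x\in V_1\times\cdots\times V_v}\ \prod_{e=uu'\in E_H}B_e(x_u,x_{u'}).
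\]

Suppose first that there are no forbidden pairs. Let $\tilde\alpha$ and $\tilde\kappa$ be working values, equal to $\alpha$ and $\kappa$ when the rates are known. The estimator is computed as follows.
\begin{enumerate}
\item Assign the vertices independently and uniformly to classes $V_0,V_1,\ldots,V_v$.
\item For $e=uu'\in E_H$, let $X_e$ be the $V_u\times V_{u'}$ matrix with entries $(Y_{i,j}-\tilde\alpha)/(1-\tilde\alpha)$.
\item If $e$ is not a bridge, let $P_e$ minimize $\|X_e-P\|_{(m)}$ over $P\in\cP$, breaking ties by a fixed rule. If $e$ is a bridge, let $P_e=X_e$.
\item Report $\hat t_H=(v+1)^v\{(1-\tilde\alpha)/\tilde\kappa\}^k\,\Phi_H(P)$.
\end{enumerate}
If there are forbidden pairs, expand the factors $1-A_{i,j}$. This writes $t_H$ as an alternating sum of ordinary densities of graphs $H'\supseteq H$ on the same vertices, and we estimate each term as above.

\begin{theorem}\label{tm:upper}
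Let $1\le m\le d$, and let the working values be deterministic, with $|\tilde\alpha-\alpha|\le\kappa_0d/(2p)$ and $\tilde\kappa\ge\kappa_0/2$. For every motif $H$,
\[
|\hat t_H-t_H(A)|=O_p\bigg(\sqrt{\frac Lm}+\frac1{\sqrt{\rho_H}}+\frac1{\sqrt p}+\frac pd|\tilde\alpha-\alpha|+|\tilde\kappa-\kappa|\bigg).
\]
\end{theorem}

The triangle shows why this works. Its count is a sum, over vertices, of the number of edges inside a neighborhood. The neighborhoods are unknown, but each has at most $d$ vertices. When $d\gg L$, the noise averages out simultaneously on \emph{all} blocks of that size. Any matrix in $\cP$ that fits the data on those blocks therefore has nearly the right triangle count, even if most of its entries are uninformative about individual edges.

\begin{remark}
Step 3 is a linear program with $p^{O(m)}$ constraints. To make the first error term of order $\varepsilon$, one can take $m=\lceil L/\varepsilon^2\rceil$, provided this is at most $d$. For fixed $\varepsilon$ the computation is thus quasi-polynomial in $p$. It is polynomial when $\alpha\le p^{-a}$ for a constant $a>0$.
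\end{remark}

\subsection{Estimation with unknown error rates}

As in Chang et al.\ (2022), we estimate the rates from the moments of three replicates. We use only pairs inside the spare class $V_0$. For $j=1,2,3$, let $\hat u_j$ be the average of the entrywise product of $Y^{(1)},\ldots,Y^{(j)}$ over those pairs, and put
\[
\hat\mu_2=\hat u_2-\hat u_1^2,\qquad \hat\mu_3=\hat u_3-3\hat u_1\hat u_2+2\hat u_1^3 .
\]
If $\hat\mu_2<\sqrt d/p$, or if any required quantity is undefined, set $\check t_H=0$. Otherwise let $\check t_H$ be $\hat t_H$, computed from $Y^{(1)}$ with
\[
\tilde\kappa=\hat\mu_3/\hat\mu_2,\qquad\tilde\alpha=\hat u_1-\hat\mu_2/\tilde\kappa .
\]

\begin{theorem}\label{tm:unknown}
For every motif $H$ and $1\le m\le d$,
\[
|\check t_H-t_H(A)|=O_p\bigg(\sqrt{\frac Lm}+\frac1{\sqrt{\rho_H}}+\frac1{\sqrt d}+\frac dp\bigg).
\]
\end{theorem}

No lower bound on the number of true edges is needed. When there are too few edges to estimate $\beta$, the density $t_H$ is itself close to zero.

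\section{Impossibility of estimation below the threshold}

\begin{theorem}\label{tm:lower}
Let the rates be known, and let the number $r$ of replicates be fixed. Define $\lambda$ and $\rho(S)$ by {\rm(\ref{eq:rho})} with $\alpha^r$ in place of $\alpha$. Then $t_H$ is not estimable if either of the following holds along a subsequence of $p$:
\begin{itemize}
\item[\rm(i)] $d=O(L)$;
\item[\rm(ii)] $d\ge\log p$, some nonempty set $S$ of bridges has $\rho(S)=O(1)$, and either $c(S)=1$ or $d\lambda^2=O(1)$.
\end{itemize}
\end{theorem}

For (i), we hide many small dense graphs at random locations. For (ii), we realize the bridges in $S$ by sparse random edges whose probabilities depend on hidden signs. One parity bit determines the density of $H$, and the data carry little information about that bit.

Theorems~\ref{tm:upper} and~\ref{tm:lower} give a criterion for varying rates as well. If $\log p\le d=O\{(\alpha p)^{2/5}\}$, then for every motif, $t_H$ is estimable from one network with known rates if and only if $d\gg L$ and $\rho_H\to\infty$.

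\section{Discussion}

In a sparse noisy network, a larger motif need not be harder to estimate than a smaller one. A non-negligible density of cycles forces small dense regions, which remain visible in the noise. Trees can be abundant without any such regions, and so every tree with at least two edges requires a higher degree than any fixed clique.

Several questions remain. First, we have not found the threshold for every motif when $d\gg p^{2/5}$. The unresolved motifs have at least eight bridges, forming a disconnected forest, and Proposition~\ref{pr:eleven} shows that (\ref{eq:theta}) must be modified for some of them. Second, our results concern consistency. We do not claim that the rate in Theorem~\ref{tm:upper} is optimal, and we have no limiting distribution on which to base confidence intervals. Third, we do not know whether the logarithmic threshold can be attained in polynomial time at fixed error rates. Finally, the normalization by maximum degree is informative mainly when typical degrees are of order $d$. Networks with heavy-tailed degrees call for a different parameter space.

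\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.
\item Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35.
\item Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42.
\item Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. \emph{Ann. Statist.} 42.
\item Balachandran, P., Kolaczyk, E. D. and Viles, W. D. (2017). On the propagation of low-rate measurement error to subgraph counts in large networks. \emph{J. Mach. Learn. Res.} 18.
\item Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \emph{Electron. Commun. Probab.} 18.
\item Borgs, C., Chayes, J. T., Cohn, H. and Ganguly, S. (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. \emph{Ann. Statist.} 49.
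\item Cai, J.-Y., F\"urer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12.
\item Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. \emph{J. Amer. Statist. Assoc.} 117. arXiv:1803.02488.
\item Chen, X. and Peng, P. (2026). The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.
\item Eden, T., Liu, Q. C., Raskhodnikova, S. and Smith, A. (2023). Triangle counting with local edge differential privacy. \emph{Proc. ICALP}.
\item Frenkel, P. E. (2018). Convergence of graphs with intermediate density. \emph{Trans. Amer. Math. Soc.} 370.
\item Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.
\item Klusowski, J. M. and Wu, Y. (2018). Counting motifs with graph sampling. \emph{Proc. COLT}. arXiv:1802.07773.
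\item Li, W., Sussman, D. L. and Kolaczyk, E. D. (2020). Estimation of the epidemic branching factor in noisy contact networks. arXiv:2002.05763.
\item Lov\'asz, L. and Szegedy, B. (2006). Limits of dense graph sequences. \emph{J. Combin. Theory Ser. B} 96.
\item MacDonald, P. W. and Kolaczyk, E. D. (2026). Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}}

\newpage
\begin{center}{\bf\Large Supplementary Material}\end{center}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $C$ denotes a constant that does not depend on $p$ or $A$. All index sets of matrices have at most $p$ elements.

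\subsection*{Three useful lemmas}

\begin{lemma}\label{la:tree}
Let $F$ be a loopless multigraph with $n$ vertices and $c$ components. To each edge attach a matrix $B_e$ with entries in $[-1,1]$ and absolute row and column sums at most $D$. Then
\[
\sum_x\prod_{e=uu'}|B_e(x_u,x_{u'})|\le p^cD^{n-c}.
\]
If $F$ is connected and one coordinate of $x$ is held fixed, the sum is at most $D^{n-1}$.
\end{lemma}

\begin{proof}
Bound the factors outside a spanning forest by $1$, and sum out its leaves one at a time.
\end{proof}

\begin{lemma}[Counting lemma]\label{la:count}
Let $e$ be an edge of $H$ that is not a bridge. Suppose that $B_e=\Delta$ is arbitrary and that $B_{e'}\in\cP$ for all $e'\ne e$. Then $|\Phi_H(B)|\le8\|\Delta\|_{(m)}$ for every $1\le m\le d$.
\end{lemma}

\begin{proof}
Let $f,g$ be vectors with entries in $[0,1]$ and sums at most $d$. The vectors $(m/d)f$ and $(m/d)g$ are convex combinations of indicators of sets of size at most $m$. Hence $|f^\T\Delta g|\le d^2\|\Delta\|_{(m)}$.

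Grothendieck's inequality (see Alon and Naor, 2006) states that, for a real matrix $(a_{x,y})$ and vectors $\phi_x,\psi_y$ of Euclidean norm at most $1$,
\[
\Big|\sum_{x,y}a_{x,y}\langle\phi_x,\psi_y\rangle\Big|\le2\max_{s_x,s'_y=\pm1}\Big|\sum_{x,y}a_{x,y}s_xs'_y\Big| .
\]
Splitting the last sum into four parts according to the signs gives
\begin{equation}\label{eq:groth}
\Big|\sum_{x,y}f(x)\Delta(x,y)g(y)\langle\phi_x,\psi_y\rangle\Big|\le8d^2\|\Delta\|_{(m)} .
\end{equation}

Write $e=uu'$, and let $U$ range over the components of $H-\{u,u'\}$. Then
\[
pd^{v-1}\Phi_H(B)=\sum_{x,y}\Delta(x,y)\prod_UK_U(x,y),\qquad K_U(x,y)=\sum_zw_U(z)f_z(x)g_z(y).
\]
Here $z$ assigns indices to the vertices of $U$. The weight $w_U(z)$ is the product over the edges inside $U$. The factors $f_z(x)$ and $g_z(y)$ are the products over the edges from $U$ to $u$ and to $u'$, with $x_u=x$ and $x_{u'}=y$. If $U$ is adjacent to $u$, Lemma~\ref{la:tree} gives $\sum_zw_U(z)f_z(x)\le d^{|U|}$ for each $x$, and similarly for $u'$.

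It follows that $d^{-|U|}K_U(x,y)=\langle\phi_x,\psi_y\rangle$ for vectors of norm at most $1$. Indeed, if $U$ is adjacent to both $u$ and $u'$, take
\[
\phi_x=d^{-|U|/2}\big(w_U(z)^{1/2}f_z(x)\big)_z,\qquad\psi_y=d^{-|U|/2}\big(w_U(z)^{1/2}g_z(y)\big)_z .
\]
If $U$ is adjacent to only one of them, then $d^{-|U|}K_U$ is a $[0,1]$-valued function of one variable. By taking tensor products, a product of such kernels has the same form.

Since $e$ lies on a cycle, some component $U_0$ is adjacent to both $u$ and $u'$. For this component, every $f_z$ and $g_z$ has entries in $[0,1]$ and sum at most $d$, and $\sum_zw_{U_0}(z)\le pd^{|U_0|-1}$. Apply (\ref{eq:groth}) for each $z$, with the inner product supplied by the other components. This yields
\[
pd^{v-1}|\Phi_H(B)|\le pd^{|U_0|-1}\cdot d^{v-2-|U_0|}\cdot8d^2\|\Delta\|_{(m)}.\qedhere
\]
\end{proof}

Let $Q_0$ and $Q_1$ be the laws of the $r$ observations of a non-edge and of an edge. Their chi-squared divergence $\chi=\chi^2(Q_1\|Q_0)$ satisfies
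\begin{equation}\label{eq:chi}
1+\chi=\bigg\{1+\frac{\kappa^2}{\alpha(1-\alpha)}\bigg\}^r\le\alpha^{-r}.
\end{equation}
The next lemma is a case of the comparison with erasure channels in Polyanskiy and Wu (2020). We include its short proof. Mutual information is denoted by $I$.

\begin{lemma}\label{la:erase}
Let $b,Z_1,\ldots,Z_N$ be $\pm1$-valued random variables. Given these, let $O_1,\ldots,O_N$ be independent, with $O_i\sim Q_0+q(1+Z_i)(Q_1-Q_0)$. Suppose that $q\le1/4$ and $\eta=4q^2\alpha^{-r}\le1$. Let $\Gamma$ contain each index with probability $\eta$, independently of everything else. Then
\[
I(b;O_1,\ldots,O_N)\le I\big(b;\Gamma,(Z_i)_{i\in\Gamma}\big).
\]
\end{lemma}

\begin{proof}
For $x\in[0,1]$ put $M_x=Q_0+2qx(Q_1-Q_0)$, so that $M_x\ge Q_0/2$. By (\ref{eq:chi}) and Pinsker's inequality,
\[
{\rm KL}(M_x\|M_y)\le\chi^2(M_x\|M_y)\le8q^2\chi(x-y)^2\le\eta\,{\rm KL}\{{\rm Bern}(x)\|{\rm Bern}(y)\}.
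\]
Let $T$ be such that $O_i$ is conditionally independent of $(b,T)$ given $Z_i$. Take $x=\PP(Z_i=1\mid b,T)$ and $y=\PP(Z_i=1\mid T)$, and average. This gives $I(b;O_i\mid T)\le\eta I(b;Z_i\mid T)$. The right side is the conditional information in an observation that reveals $Z_i$ with probability $\eta$ and is blank otherwise. Replace the $O_i$ by such observations one at a time, taking $T$ to be all the other current observations.
\end{proof}

\subsection*{Proof of Proposition \ref{pr:mom}}

The error $R=\widetilde N_H-N_H(A)$ is a multilinear polynomial of degree $k$ in the independent centered variables $(Y_{i,j}-\E Y_{i,j})/\kappa$, whose variances are bounded below. Its part of degree $k$ has of order $p^v$ distinct monomials, each with coefficient at least $1$. By orthogonality, $\E R^2\ge p^v/C$.

A polynomial of degree $k$ in independent Bernoulli variables, with parameters bounded away from $0$ and $1$, satisfies $\E R^4\le C(\E R^2)^2$ by hypercontractivity (O'Donnell, 2014, Chapter 10). The Paley--Zygmund inequality applied to $R^2$ completes the proof. \hfill$\Box$

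\subsection*{Proof of Theorem \ref{tm:main}}

We deduce this from Theorems \ref{tm:upper}--\ref{tm:lower}, which are proved below. For fixed rates and fixed $r$,
\[
L\asymp\log p,\qquad\rho(S)\asymp\frac{d^{\,2|S|+c(S)-1}}{p^{|S|-1}},\qquad d\lambda^2\asymp\frac{d^5}{p^2}.
\]
Part (i) follows from Theorems~\ref{tm:upper} and~\ref{tm:unknown} with $m=d$.

For (ii), suppose that (\ref{eq:cond}) fails. If $d=O(\log p)$ along a subsequence, apply Theorem~\ref{tm:lower}(i). Otherwise $d\ge\log p$ eventually, and $d=O(p^{\theta_H})$ along a subsequence. On that subsequence, a maximizer $S$ in (\ref{eq:theta}) has $\rho(S)=O(1)$.

In case (a), $d\lambda^2=O(1)$. In case (b), either $c(S)=1$, or $\theta_H\le(|S|-1)/(2|S|+1)\le2/5$ and again $d\lambda^2=O(1)$. In case (c), the set of all bridges is a maximizer and has $c(S)=1$. Thus Theorem~\ref{tm:lower}(ii) applies in each case. \hfill$\Box$

\subsection*{Proof of Theorem \ref{tm:upper}}

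If $H'\supseteq H$ has the same vertices as $H$, then every bridge of $H'$ is a bridge of $H$, so $\rho_{H'}\ge\rho_H$. We may therefore assume that there are no forbidden pairs.

Let $A'$ be obtained by retaining each edge of $A$ independently with probability $\omega=\kappa/(1-\alpha)\in[\kappa_0,1]$. Let $\xi_{i,j}$, $i<j$, be independent ${\rm Bern}(\alpha)$ variables. Since $(1-\omega)(1-\alpha)=\beta$, we may take $Y_{i,j}=\max(A'_{i,j},\xi_{i,j})$. Write $A'_e$ and $\xi_e$ for the blocks corresponding to $e$. Then, entrywise,
\[
X_e=A'_e+\zeta(1-A'_e)+W_e,\qquad\zeta=\frac{\alpha-\tilde\alpha}{1-\tilde\alpha},\qquad W_e=\frac{(1-A'_e)(\xi_e-\alpha)}{1-\tilde\alpha}.
\]
Here $1-\tilde\alpha\ge\kappa_0/2$ and $|\zeta|\le d/p$. Given the classes and $A'$, all entries of all the $W_e$ are independent and centered, with variance at most $C\alpha$.

\medskip\noindent\emph{Step 1: coloring and thinning.}
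The variable $(v+1)^v\omega^{-k}\Phi_H(A')$ has mean $t_H(A)$. Changing the class of one vertex changes $\Phi_H(A')$ by at most $v/p$. Changing the retention of one of the at most $pd$ true edges changes it by at most $2k/(pd)$. The Efron--Stein inequality gives
\begin{equation}\label{eq:color}
(v+1)^v\omega^{-k}\Phi_H(A')=t_H(A)+O_p(p^{-1/2}).
\end{equation}
The remaining steps hold conditionally on the classes and on $A'$, uniformly in both.

\medskip\noindent\emph{Step 2: edges on cycles.}
The Kearns--Saul inequality (see Berend and Kontorovich, 2013) states that, for all real $t$,
\[
\E\exp\{t(\xi_{i,j}-\alpha)\}\le\exp\bigg[\frac{(1-2\alpha)t^2}{4\log\{(1-\alpha)/\alpha\}}\bigg],
\]
with exponent $t^2/8$ at $\alpha=1/2$. The exponent is at most $Ct^2/\{1+\log(1/\alpha)\}$. A union bound over at most $(p+1)^{2m}$ blocks, each with at most $m^2$ entries, gives $\|W_e\|_{(m)}=O_p(\sqrt{L/m})$.

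Let $e$ be an edge that is not a bridge. Since $A'_e\in\cP$,
\[
\|P_e-A'_e\|_{(m)}\le2\|X_e-A'_e\|_{(m)}=O_p\big(\sqrt{L/m}+|\zeta|\big).
\]
Replace $A'_e$ by $P_e$ for these edges, one at a time. By Lemma~\ref{la:count}, the total change in $\Phi_H$ is $O_p(\sqrt{L/m}+|\zeta|)$.

\medskip\noindent\emph{Step 3: bias on bridges.}
Next replace $A'_e$ by $A'_e+\zeta(1-A'_e)$ on every bridge. The matrix $(d/p)(1-A'_e)$ belongs to $\cP$. By multilinearity and Lemma~\ref{la:tree}, the change in $\Phi_H$ is at most $C|\zeta|p/d$. Call the resulting family of matrices $B$. Its members have entries in $[-1,1]$ and absolute row and column sums at most $2d$.

\medskip\noindent\emph{Step 4: noise on bridges.}
Condition also on the blocks for edges that are not bridges, which fixes $B$. We have $\Phi_H(P)-\Phi_H(B)=\sum_SR_S$, the sum being over nonempty sets $S$ of bridges, where
\[
R_S=\frac1{pd^{v-1}}\sum_yD_S(y)\prod_{e=uu'\in S}W_e(y_u,y_{u'}),\qquad
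D_S(y)=\sum_{x\text{ extending }y}\ \prod_{e=uu'\notin S}B_e(x_u,x_{u'}).
\]
Here $y$ assigns indices to the vertices covered by $S$. Put $s=|S|$ and $c=c(S)$. The products of noise entries for distinct $y$ are orthogonal, so
\[
\E R_S^2\le\frac{C\alpha^s}{p^2d^{2v-2}}\sum_yD_S(y)^2 .
\]

The last sum is a weighted count of the multigraph obtained by gluing two copies of $H-S$ along the $s+c$ covered vertices. This multigraph has $2v-s-c$ vertices. It has $s+1$ components, because $H-S$ has $s+1$ components and each contains a covered vertex. Lemma~\ref{la:tree} bounds the sum by $p^{s+1}(2d)^{2v-2s-c-1}$. Hence
\[
\E R_S^2\le\frac{C\alpha^sp^{s-1}}{d^{\,2s+c-1}}=\frac C{\rho(S)} .
\]

Finally, $(1-\tilde\alpha)/\tilde\kappa$ is bounded and differs from $\omega^{-1}$ by $O(|\tilde\alpha-\alpha|+|\tilde\kappa-\kappa|)$, while $0\le\Phi_H(A')\le1$. Combining this with (\ref{eq:color}) and Steps 2--4 proves the theorem. \hfill$\Box$

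\subsection*{Proof of Theorem \ref{tm:unknown}}

With probability tending to one, $|V_0|\ge p/(2v+2)$. Condition on such classes, and let $\delta_0=O(d/p)$ be the true edge density inside $V_0$. Then $\hat u_j=u_j+O_p(1/p)$, where $u_j$ is the $j$th moment of $\alpha+\kappa\,{\rm Bern}(\delta_0)$. Consequently $\hat\mu_j=\mu_j+O_p(1/p)$ for the central moments $\mu_j$, and
\[
\mu_2=\kappa^2\delta_0(1-\delta_0),\qquad\mu_3=\kappa(1-2\delta_0)\mu_2,\qquad\alpha=u_1-\frac{\mu_2}{\kappa(1-\delta_0)} .
\]

On the event $\hat\mu_2\ge\sqrt d/p$, the relation $\hat\mu_3=\kappa(1-2\delta_0)\hat\mu_2+O_p(1/p)$ gives $\tilde\kappa-\kappa=O_p(d^{-1/2}+d/p)$. Since $\mu_2=O(d/p)$, it follows that $(p/d)|\tilde\alpha-\alpha|=O_p(d^{-1/2}+d/p)$. Given the classes, the working values are independent of the blocks of $Y^{(1)}$ used by the estimator. Steps 2--4 above thus apply conditionally on them, outside an event of vanishing probability. Step 1 does not involve them. This proves the bound on the first event.

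On the event $\hat\mu_2<\sqrt d/p$, we have $\delta_0=O_p(\sqrt d/p)$, so $V_0$ contains $O_p(p\sqrt d)$ true edges. Let $E$ be the edge set of $A$. Unconditionally, the Efron--Stein inequality shows that $V_0$ contains $|E|/(v+1)^2+O_p(d\sqrt p)$ true edges. On this event, therefore, $t_H(A)\le2|E|/(pd)=O_p(d^{-1/2})$, while $\check t_H=0$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{tm:lower}(i)}

The \emph{$h$-blow-up} of a graph replaces each vertex $u$ by $h$ vertices of \emph{type} $u$, and each edge by a complete bipartite graph.

Since $d=O(L)$, we can choose integers $n\le d$ with $n\asymp d$ and $\alpha^{-rn}\le p^{1/10}$. Note that $n\to\infty$ and $n=O(\log p)$. Let $h=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon\le1/v$. Let $F_0$ be the $h$-blow-up of $H$, padded with isolated vertices to have $n$ vertices. Let $F_1$ be a graph on $n$ vertices with the same number $kh^2$ of edges, whose degrees differ by at most one. Since $v\ge3$, for small $\varepsilon$ and large $p$,
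\[
N_H(F_0)\ge h^v,\qquad N_H(F_1)\le2kh^2(2k\varepsilon h+1)^{v-2}\le h^v/2 .
\]
Under prior $b\in\{0,1\}$, place $\lfloor p/(2n)\rfloor$ vertex-disjoint copies of $F_b$ uniformly at random. Both priors are supported on $\cG(p,d)$. The density $t_H$ is constant under each, and the two values differ by at least a positive constant. It suffices to show that the two laws of the data have total variation distance $o(1)$.

Change the copies from $F_0$ to $F_1$ one at a time. At each step, condition on the positions of all the other copies. The changing copy is then uniformly placed among $p'\ge p/2$ free vertices, and only the observations on pairs of free vertices are affected. For a set $J$ of such pairs, let $\pi_b(J)$ be the probability that all of them are edges of the randomly placed $F_b$. Relative to the product of the laws $Q_0$, the likelihood ratio is
\[
\Lambda_b=\sum_J\pi_b(J)\prod_{ij\in J}\ell_{ij},
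\]
where $\ell_{ij}$ is $dQ_1/dQ_0-1$ evaluated at the observations of the pair $ij$. Under that product law, the $\ell_{ij}$ are independent with mean zero and variance $\chi$. Hence
\[
\E(\Lambda_0-\Lambda_1)^2=\sum_J\chi^{|J|}\{\pi_0(J)-\pi_1(J)\}^2 .
\]
The terms with $|J|\le1$ vanish, because the edge counts agree. If $J$ covers $j$ vertices, then $\pi_b(J)\le(n/p')^j$, and $\pi_b(J)=0$ for $j>n$. By (\ref{eq:chi}), the sum is at most
\[
\sum_{j=3}^n\binom{p'}j(1+\chi)^{j(j-1)/2}\Big(\frac n{p'}\Big)^{2j}\le\sum_{j\ge3}\big(2n^2p^{-19/20}\big)^j=O(p^{-2.8}).
\]
Each step thus contributes $O(p^{-1.4})$ in total variation, and there are at most $p$ steps. \hfill$\Box$

\subsection*{Proof of Theorem \ref{tm:lower}(ii)}

Since $p\lambda^{|S|}\le\rho(S)=O(1)$, we have $\lambda\to0$. Pass to a subsequence on which either $d\lambda\le1$ throughout or $d\lambda>1$ throughout. In the latter case, deleting a one-edge component from a disconnected $S$ decreases $\rho(S)$. Writing $s=|S|$ and $c=c(S)$, we may therefore assume that either $c=1$ or, for some $g\in\{1,2\}$,
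\begin{equation}\label{eq:g}
d\lambda^g=O(1)\quad\text{and every component of $S$ has at least $g$ edges.}
\end{equation}

\medskip\noindent\emph{Step 1: two priors.}
Call the $s+1$ components of $H-S$ \emph{pieces}, and call the vertices covered by $S$ \emph{ports}. Let $h=\lfloor d/(2v)\rfloor$ and $n=\lfloor p/(2vh)\rfloor$. For each piece, place $n$ copies of its $h$-blow-up at fixed locations, all copies being disjoint. Call each copy a \emph{cell}. A cell has at most $d/2$ vertices. The cells use at most $p/2$ vertices in total, and the other vertices are isolated.

Give each vertex $x$ a sign $\sigma_{x,e}\in\{\pm1\}$ for every $e\in S$ incident to its type, and put $\tau_x=\prod_e\sigma_{x,e}$. Call $\sigma$ \emph{admissible} if, in every cell, $\tau_x$ depends only on the type of $x$, and the product of these values over the ports of the piece is $1$. The admissible assignments form a group under multiplication. Draw $\sigma$ uniformly from it. Signs in different cells are then independent.

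Fix $e_0\in S$ and $b\in\{\pm1\}$. A \emph{candidate pair of type $e$} is a pair $xy$ whose types are the two ends of $e\in S$. For such a pair put
\[
Z_{xy}=\begin{cases}b\,\sigma_{x,e}\sigma_{y,e},&e=e_0,\\ \sigma_{x,e}\sigma_{y,e},&e\ne e_0.\end{cases}
\]
Given the signs, join each candidate pair independently with probability $q(1+Z_{xy})$, where $q=\varepsilon d/p$ and $\varepsilon>0$ is a small constant. This defines prior $b$, with expectation $\E_b$.

The number of random edges at a vertex is stochastically dominated by a ${\rm Bin}(p,2q)$ variable. It exceeds $d/2$ with probability at most $(12\varepsilon)^{d/2}$, which is at most $p^{-3v}$ for small $\varepsilon$ because $d\ge\log p$. Thus the maximum degree $D$ satisfies
\begin{equation}\label{eq:deg}
\PP_b(D>d)\le p^{1-3v},\qquad\E_bD^{2v-2}=O(d^{2v-2}).
\end{equation}

\medskip\noindent\emph{Step 2: the densities are separated.}
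Consider a tuple of distinct vertices whose non-candidate pairs have the status that the motif demands. Other tuples contribute nothing to $N_H$. Let $J$ be the set of candidate pairs that the tuple requires to be edges. Forbidden candidate pairs contribute a factor $1+O(q)$, so the tuple is counted with probability
\[
\{1+O(q)\}\,q^{|J|}\,\E_b\prod_{xy\in J}(1+Z_{xy})=\{1+O(q)\}\,q^{|J|}\sum_{F\subseteq J}\E_b\prod_{xy\in F}Z_{xy}.
\]
Write $F_e$ for the pairs of type $e$ in $F$. A product of signs is a character of the admissible group. The last expectation is therefore $b^{|F_{e_0}|}$ if that character is trivial, and $0$ otherwise. In particular, each such expectation is at least as large for $b=1$ as for $b=-1$.

There are $n^{s+1}h^v$ tuples in which each $x_u$ has type $u$ and each piece is mapped into a single cell. For these, $|J|=s$, and admissibility gives $\prod_{xy\in J}Z_{xy}=b$. Also $\E_bN_H\le p\,\E_bD^{v-1}=O(pd^{v-1})$. It follows that
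\[
\E_1t_H-\E_{-1}t_H\ge\frac{2q^sn^{s+1}h^v}{pd^{v-1}}-O(q),
\]
which is bounded below by a positive constant for large $p$.

Tuples that meet no common cell have independent indicators. There are at most $pD^{v-1}$ copies of $H$, and each shares a cell with at most $v^2dD^{v-1}$ copies. By (\ref{eq:deg}),
\[
\Var_b(t_H)\le\frac{v^2pd\,\E_bD^{2v-2}}{p^2d^{2v-2}}=O(d/p)\to0 .
\]
A uniformly consistent estimator would therefore give a test for $b$ with vanishing error probabilities. We show that, for small $\varepsilon$, the total variation distance between the two laws of the data is at most $1/2$.

\medskip\noindent\emph{Step 3: reduction to erasures.}
Take $b$ uniform. Only the observations on candidate pairs carry information about $b$. Apply Lemma~\ref{la:erase} to them, so that $\Gamma$ is a random set of candidate pairs with $p\eta=4\varepsilon^2\lambda$.

Call a set $F$ of candidate pairs a \emph{certificate} if $|F_{e_0}|$ is odd and
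\[
\prod_{e\in S}\prod_{xy\in F_e}\sigma_{x,e}\sigma_{y,e}=1\quad\text{for every admissible }\sigma .
\]
Given $\Gamma$, the vector $(Z_{xy})_{xy\in\Gamma}$ is uniform on a subgroup of $\{\pm1\}^\Gamma$ when $b=1$, and on a coset of that subgroup when $b=-1$. The two differ exactly when some character equals $1$ on the subgroup and $-1$ on the coset, that is, when $\Gamma$ contains a certificate. By Pinsker's inequality and Lemma~\ref{la:erase}, the total variation distance satisfies
\begin{equation}\label{eq:tv}
{\rm TV}^2\le2I(b;\text{data})\le(2\log2)\,\PP(\Gamma\text{ contains a certificate}).
\end{equation}

\medskip\noindent\emph{Step 4: structure of a certificate.}
Let $F$ be a certificate. Flipping two signs at one vertex preserves admissibility. So does flipping one sign at every vertex of two given port types in one cell. These two operations give the following parity rules.
\begin{itemize}
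\item[(P1)] For a vertex $x$ of port type $u$, the degree of $x$ in $F_e$ has the same parity $\pi(x)$ for all $e\in S$ incident to $u$.
\item[(P2)] Within a cell, the sum of $\pi(x)$ over vertices of type $u$ has the same parity for all ports $u$ of the piece.
\end{itemize}

Call the connected components of the graph formed by $F$ \emph{fragments}. The types in a fragment all belong to one component of $S$. Join two fragments if they meet a common cell, and call the resulting connected classes \emph{clusters}.

Let $F'$ be a fragment or the union of a cluster, and let $u$ be an end of $e\in S$. Then $|F'_e|$ has the parity of the sum of $\pi(x)$ over the vertices of type $u$ in $F'$. For a fragment, the parity of $|F'_e|$ is therefore constant on each component of $S$. For a cluster, (P2) and the connectedness of $H$ make it constant on all of $S$.

Since $|F_{e_0}|$ is odd, some cluster has an odd number of pairs of every type. For each component of $S$, this cluster must contain a fragment with an odd number of pairs of every type in that component. If the component has $s_i$ edges, this fragment has at least $s_i+1$ vertices. Moreover, under (\ref{eq:g}) every fragment has at least $g+1$ vertices: when $g=2$, a fragment consisting of one pair would violate (P1).

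\medskip\noindent\emph{Step 5: certificates are unlikely.}
Put $\mu=64p\eta=256\varepsilon^2\lambda$. There are at most $4^j$ rooted plane trees with $j$ edges. If $c=1$, a certificate forces $\Gamma$ to contain a tree with $s$ edges, which has probability at most $p(4p\eta)^s\le p\mu^s$.

Otherwise (\ref{eq:g}) holds. Suppose that the cluster found in Step 4 has $t\ge c$ fragments. Choose a spanning tree of each. Together these trees have $K\ge s+g(t-c)$ edges, all in $\Gamma$. Join them into one tree by $t-1$ auxiliary edges, each connecting two vertices of one cell.

Since $t\le K$, there are at most $8^{K+t-1}\le64^K$ rooted shapes for this tree with its auxiliary edges marked. Each shape has at most $p\cdot p^Kd^{t-1}$ embeddings. For each embedding, the $K$ required pairs lie in $\Gamma$ with probability at most $\eta^K$. For small $\varepsilon$ we have $\mu\le1/2$ and $d\mu^g\le1/2$, so
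\[
\PP(\Gamma\text{ contains a certificate})\le\sum_{t\ge c}\ \sum_{K\ge s+g(t-c)}pd^{t-1}\mu^K\le4pd^{c-1}\mu^s .
\]
In both cases the probability is at most $4(256\varepsilon^2)^s\rho(S)$. As $\rho(S)=O(1)$, a small constant $\varepsilon$ makes the right side of (\ref{eq:tv}) at most $1/4$. \hfill$\Box$

\subsection*{Proof of the claim in Remark \ref{rm:cc}}

Sufficiency follows by applying Theorem~\ref{tm:main}(i) to the numerator and the denominator. For necessity, take the priors just constructed, with $H$ the two-star and $S$ both of its edges. These graphs contain no triangles. On the unused vertices, add as many fixed disjoint cliques of size $d$ as fit. This adds the same amount $a\in[1/2-o(1),1]$ to the triangle and two-star densities, and leaves the total variation distance unchanged. The clustering coefficient is then $a/(a+t_H)$, where $t_H$ refers to the graph before the addition. It concentrates at separated values under the two priors. \hfill$\Box$

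\subsection*{Proof of Proposition \ref{pr:eleven}}

The negative statement follows from Theorem~\ref{tm:main}(ii)(a). If $d>\sqrt p$, the positive statement follows from Theorem~\ref{tm:main}(i). Assume then that $p^{2/5}\log p\le d\le\sqrt p$, and put $\nu=p/d^2\ge1$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\medskip\noindent\emph{Step 1: reduction to a bilinear form.}
Label the triangle $1,2,3$, with the paths attached at $1$ and $2$, and let $e_1$ be the path edge at vertex $1$. Draw the classes $V_u$ as before. Put $X^{(j)}=(Y^{(j)}-\alpha)/\kappa$, which is $A$ plus bounded, independent, centered noise.

From $X^{(1)}$ compute the minimizers $P_e\in\cP$, with $m=d$, for $e_1$ and the three triangle edges. Hoeffding's inequality and a union bound give $\|P_e-A_e\|_{(d)}=O_p\{(\log p/d)^{1/2}\}$. Define
\[
M(x,y)=d^{-2}P_{12}(x,y)\sum_zP_{13}(x,z)P_{23}(y,z).
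\]
Then $dM\in\cP$, so $\|M\|\le1$ and $\|M\|_F^2\le p/d$.

Let $a_{i1},\ldots,a_{i4}$ be the matrices $A_e/d$ along the path at vertex $i$, directed away from the triangle. The vectors $f=a_{21}a_{22}a_{23}a_{24}{\bf1}$ and $g=a_{12}a_{13}a_{14}{\bf1}$ have entries in $[0,1]$. By (\ref{eq:color}) without thinning and Lemma~\ref{la:count}, it suffices to estimate $(a_{11}g)^\T Mf$ with error $o_p(p)$.

\medskip\noindent\emph{Step 2: reduction of rank.}
Put $R=a_{11}-P_{e_1}/d$ and $\Omega=M^\T RR^\T M$. The trace of $\Omega$ is a weighted count of four-cycles. Expand one factor $R$ as a difference, and apply Lemma~\ref{la:count} for the four-cycle to the other factor. This gives
\[
\tr\Omega\le16(p/d)\|A_{e_1}-P_{e_1}\|_{(d)}=O_p\{pd^{-3/2}(\log p)^{1/2}\}.
\]

Condition on $X^{(1)}$. Let $R^{(j)}=(X^{(j)}_{e_1}-P_{e_1})/d$, and let $\hat\Omega$ be the symmetric part of $M^\T R^{(2)}R^{(3)\T}M$. If $W$ has independent centered entries bounded by $C/d$, the sub-Gaussian Chevet inequality (Vershynin, 2018, Theorem 8.7.1) gives, for fixed matrices $B$ and $B'$,
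\[
\E\|BWB'\|\le Cd^{-1}\big(\|B\|_F\|B'\|+\|B\|\|B'\|_F\big).
\]
With identity matrices, this shows that $\|R^{(3)}\|=O_p(\sqrt p/d)$. Applying it next to $M^\T(R^{(2)}-R)R^{(3)\T}M$ and to $M^\T R(R^{(3)}-R)^\T M$ gives $\|\hat\Omega-\Omega\|=O_p(pd^{-5/2})$.

Let $\varepsilon=1/\log p$, so that $\|\hat\Omega-\Omega\|\le\varepsilon$ with probability tending to one. Let $\Pi$ project onto the eigenvectors of $\hat\Omega$ with eigenvalues above $2\varepsilon$. On that event,
\[
\rank\Pi\le\varepsilon^{-1}\tr\Omega,\qquad\|R^\T M(I-\Pi)\|^2\le3\varepsilon .
\]
Consequently $(a_{11}g)^\T Mf$ differs by at most $(3\varepsilon)^{1/2}p$ from
\begin{equation}\label{eq:target}
(P_{e_1}g/d)^\T Mf+(Rg)^\T M\Pi f .
\end{equation}

\medskip\noindent\emph{Step 3: the last replicate.}
Condition on the first three replicates. Replace each $a_{ij}$ by the corresponding block of $X^{(4)}/d$. This gives unbiased estimates $z_1,z_2,z_3$ of $P_{e_1}g/d$, $Rg$ and $f$, with $z_3$ independent of $(z_1,z_2)$. Thus $z_1^\T Mz_3+z_2^\T M\Pi z_3$ is unbiased for (\ref{eq:target}).

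Suppose that a random vector $z$ has mean entries in $[-1,1]$ and is independent of a noise matrix $W$ as above, and that $\|B\|\le2$. Then $\Cov\{(B+W)z\}$ equals $B\Cov(z)B^\T$ plus a diagonal matrix with entries at most $C\nu\{1+\|\Cov(z)\|\}$. Iterating along the paths gives
\[
\|\Cov(z_1)\|=O(\nu^3),\qquad\|\Cov(z_2)\|+\|\Cov(z_3)\|=O(\nu^4).
\]
For independent vectors $z,z'$ with mean entries in $[-1,1]$ and covariances $\Sigma,\Sigma'$, and for $\|B\|\le1$,
\[
\Var(z^\T Bz')\le\|\Sigma\|\|\Sigma'\|\|B\|_F^2+p(\|\Sigma\|+\|\Sigma'\|).
\]
Since $\|M\Pi\|_F^2\le\rank\Pi$, the conditional variance of our estimator, divided by $p^2$, is at most a constant times
\[
\frac{\nu^7}{pd}+\frac{\nu^8\rank\Pi}{p^2}+\frac{\nu^4}p
=O_p\bigg\{\frac{p^6}{d^{15}}+\frac{p^7(\log p)^{3/2}}{d^{35/2}}+\frac{p^3}{d^8}\bigg\}=o_p(1).
\]
Chebyshev's inequality completes the proof. \hfill$\Box$

\end{document}
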